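# When Is the Kalman Filter Error Supermodular in the Sampling Times? A Characterization for Scalar Sensors and Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** A sensor observes a discrete LTI system and may be read only a fixed number of times. The sampling times are chosen offline to minimize the mean square error (MSE) of the Kalman filter. We assume that the initial state and the process noise have the same covariance $\omega I$, and we determine all state matrices for which the MSE at each fixed time is supermodular for every scalar sensor and every noise level. They are exactly the symmetric semidefinite and the skew-symmetric matrices in which any two unequal singular values have product at most one. For these matrices and any scalar sensor, greedy sampling attains a fraction $1-1/e$ of the optimal reduction of the fixed-time or total MSE, whatever the dimension, horizon and noise level. The earlier supermodularity theorem for this problem assumes nonnegative system matrices and large measurement noise. We show that it is false as stated, and we prove a corrected version for state matrices with strictly positive entries.

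## I. INTRODUCTION

A battery-powered sensor that monitors a heat flow or a network often cannot report at every time step. Its reporting times must then be planned. We use the model of Hartman and Baras [1]:

- The state follows linear time-invariant dynamics driven by Gaussian noise.
- The initial state and the process noise share the covariance $\omega I$.
- One fixed sensor may be read at most $p$ times, and these times are chosen in advance.

A greedy planner repeatedly adds the time that lowers the error most. It is provably near-optimal if the error is supermodular, meaning that no sample becomes more valuable when other samples are added. We ask which systems have this property.

Section II formulates the problem. Section III states the characterization and derives the greedy guarantees. Section IV gives examples and Section V concludes. The technical proofs are in the Appendix.

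**Problem:** Find all state matrices for which the MSE is supermodular in the sampling times, regardless of the scalar sensor, the noise level and the time at which the error is measured.

**Sampling for Kalman Filter:** The filter computes the conditional mean of the state given the samples taken so far. Its MSE is the trace of the conditional covariance. This depends on the sampling times but not on the observed values, so it is a set function that can be optimized offline.

**Literature Review:** The closest work is [1]. Its Theorem 1 asserts supermodularity when the system matrices are entrywise nonnegative and the measurement noise exceeds a horizon-dependent threshold. For sensor scheduling in general, supermodularity fails [2]. Chamon, Pappas and Ribeiro [3] and Kohara et al. [4] therefore bound the distance from supermodularity by ratios of extreme eigenvalues of information matrices. The resulting greedy guarantees tend to zero as the signal-to-noise ratio grows.

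The known exact results closest to ours rest on M-matrices. Posterior variances are supermodular when individual coordinates of a Gaussian vector are observed and its precision matrix is Stieltjes, that is, positive definite with nonpositive off-diagonal entries. Versions of this fact appear in [5]–[8], and it covers our problem when the state is scalar. Singh et al. [9] give M-matrix conditions for Kalman scheduling. Jain, Seth and Tomar [10] recently proved that the Stieltjes condition is necessary, up to signs, when every coordinate may be observed repeatedly. In the sampling problem only one linear functional of each state can be observed, at most once, and the precision of the trajectory need not be Stieltjes in the given coordinates.

Our sufficiency proof uses the Stieltjes positivity argument of these papers, together with Lanczos tridiagonalization [11]. The construction is analogous to the extension technique of Kwaśnicki and Mucha [12], which realizes a nonlocal operator on the boundary of a local medium.

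**Contribution:** Theorem 1 gives a necessary and sufficient condition on the state matrix. Its sufficiency part places no restriction on the noise level, the horizon, the dimension or the signs of the sensor's entries. It covers all symmetric positive semidefinite contractions and some unstable systems, and it gives complete monotonicity, which is stronger than supermodularity. Its necessity part shows that every other real matrix fails for some scalar sensor, noise level and time.

Theorem 1 does not extend to sensors with two outputs (Example 3). Nor does it include all the systems of [1], whose theorem has a two-dimensional counterexample (Example 2). Theorem 2 replaces that theorem for strictly positive state matrices, nonnegative sensors with any number of outputs, and large noise.

## II. PROBLEM FORMULATION

### A. Dynamics and Measurement Model

Consider
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0,$$
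with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians, with
$$\operatorname{Cov}x_0=\operatorname{Cov}w_t=\omega I,\qquad \operatorname{Cov}v_t=\sigma^2I,\qquad \omega,\sigma>0.$$
The sensor is *scalar* if $m=1$, and we then write $C=c'$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm.

Rescaling by $\omega^{-1/2}$ divides the MSE and $\sigma^2$ by $\omega$. We therefore take $\omega=1$ unless it is displayed. Then
$$\Pi_t:=\operatorname{Cov}x_t=\sum_{j=0}^tA^jA'^j,\qquad \operatorname{Cov}(x_t,x_s)=A^{t-s}\Pi_s\quad(s\le t).\tag{1}$$

### B. Non-Recursive Formulation of the Error

Fix $k$, and suppose that sample $t$ has noise precision $q_t\ge0$, where $q_t=0$ means that it is not taken. The conditional precision matrix $M(q)$ of $(x_0,\dots,x_k)$ is the matrix of the quadratic form
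$$|x_0|^2+\sum_{t<k}|x_{t+1}-Ax_t|^2+\sum_{t\le k}q_t|Cx_t|^2.\tag{2}$$
Let $\Sigma_{st}$ denote the $n\times n$ blocks of $M(q)^{-1}$. The MSE at time $k$ is
$$e_k(q)=\operatorname{tr}\Sigma_{kk}.$$

### C. Sensor Sampling Model

A sampling set $P\subseteq\{0,\dots,k\}$ corresponds to $q_t=\sigma^{-2}$ on $P$ and $q_t=0$ elsewhere. With $Y_P=(y_t)_{t\in P}$, we write
$$e_k(P)=\operatorname{tr}\operatorname{Cov}(x_k\mid Y_P).$$
This function is nonincreasing in $P$.

### D. Optimization Formulation

The fixed-time problem is
$$\text{minimize } e_k(P)\quad\text{subject to } |P|\le p.\tag{3}$$
The total error over a horizon is treated in Section III-D.

## III. MAIN RESULT

### A. Supermodularity

**Definition III.1.** A set function $f$ is *supermodular* if, for all $P$ and all distinct $s,t\notin P$,
$$f(P+s+t)-f(P+s)-f(P+t)+f(P)\ge0.\tag{4}$$

**Definition III.2.** A smooth function $f$ on $[0,\infty)^{k+1}$ is *completely monotone* if $(-1)^r\partial_{t_1}\cdots\partial_{t_r}f\ge0$ for all $r\ge0$ and all indices $t_1,\dots,t_r$.

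Sums, products and nonnegative multiples of completely monotone functions are completely monotone.

The next test is the standard two-variable regression calculation. A similar formula is used in [10].

**Lemma 1.** *Let the sensor be scalar, and let $s,t\in\{0,\dots,k\}\setminus P$ be distinct. For $r\in\{s,t\}$ put*
$$K=\operatorname{Cov}(y_s,y_t\mid Y_P),\quad d_r=\operatorname{Var}(y_r\mid Y_P),\quad g_r=\operatorname{Cov}(x_k,y_r\mid Y_P).$$
*Then (4) holds for $f=e_k$ at $(P,s,t)$ if and only if*
$$2K\,g_s'g_t\ge K^2\left(\frac{|g_s|^2}{d_s}+\frac{|g_t|^2}{d_t}\right).\tag{5}$$
*Inequality (5) implies*
$$2|g_s|\ge |K|\,|g_t|/d_t,\qquad 2|g_t|\ge |K|\,|g_s|/d_s.\tag{6}$$

*Proof:* See the Appendix.

We often use the case $P=\emptyset$, $s=0<t$, in which
$$K=c'A^tc,\quad g_0=A^kc,\quad g_t=A^{k-t}\Pi_tc,\quad d_r=c'\Pi_rc+\sigma^2.\tag{7}$$

### B. Supermodularity of Mean Square Error at Fixed Time

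**Theorem 1.** *In the model of Section II-A with a scalar sensor, the following are equivalent for a real $n\times n$ matrix $A$.*

*(a) The set function $e_k(P)$ is supermodular for every $c\in\mathbb R^n$, $\sigma>0$ and $k\ge0$.*

*(b) The matrix $A$ is symmetric positive semidefinite, symmetric negative semidefinite, or skew-symmetric. In addition, $\lambda\mu\le1$ whenever $\lambda\ne\mu$ are singular values of $A$.*

*(c) The function $e_k(q)$ is completely monotone for every $c\in\mathbb R^n$ and $k\ge0$.*

The condition on singular values is automatic when $\|A\|\le1$.

*Proof:* Integrating $\partial_s\partial_te_k\ge0$ over $(q_s,q_t)\in[0,\sigma^{-2}]^2$ shows that (c) implies (a). The other implications use five lemmas, which are proved in the Appendix. A superscript on $e_k$ indicates the state matrix, and $\hat A=(A'A)^{1/2}$.

**Lemma 2.** *For a scalar sensor, $e_k^{-A}=e_k^A$. If $A$ is skew-symmetric, then*
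$$e_k^A(q)=e_k^{\hat A}(q^{\rm even})+e_k^{\hat A}(q^{\rm odd})-\operatorname{tr}\Pi_k,$$
*where $q^{\rm even}$ and $q^{\rm odd}$ keep the entries at even and odd times, respectively, and are zero elsewhere.*

**Lemma 3.** *If $A$ is symmetric positive semidefinite and any two unequal eigenvalues have product at most one, then (c) holds.*

Apply Lemma 3 to $\hat A$. Lemma 2 then gives the required signs of all derivatives of $e_k^A$, and $e_k^A\ge0$ by definition. Thus (b) implies (c).

Now assume (a). This property is invariant under orthogonal similarity. It also passes to an orthogonal direct summand of $A$: if $c$ lies in that summand, the rest of the state is independent of the samples and adds a constant to $e_k$.

**Lemma 4.** *If $A\ne0$ satisfies (a), then its spectral radius $\rho$ is positive, and $A$ is orthogonally similar to $S\oplus D$. Here $D/\rho$ is similar to an orthogonal matrix, and $S$ is either absent or has spectral radius less than $\rho$.*

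**Lemma 5.** *If $D$ satisfies (a) and $D/\rho$ is similar to an orthogonal matrix for some $\rho>0$, then either $D=\pm\rho I$, or $D$ is skew-symmetric with $D^2=-\rho^2I$.*

By induction on the dimension, $A$ is an orthogonal direct sum of blocks as in Lemma 5 with distinct radii, and possibly a zero block.

**Lemma 6.** *If such a direct sum satisfies (a), then it satisfies (b).*

Thus (a) implies (b). ∎

**Remark 1.** Part (c) gives supermodularity also when the measurement noise variance changes with time.

**Remark 2.** If $\operatorname{Cov}x_0=\operatorname{Cov}w_t=W\succ0$, a change of variables gives the same theorem for the error $\operatorname{tr}(W^{-1}\operatorname{Cov}(x_k\mid Y_P))$, with (b) imposed on $W^{-1/2}AW^{1/2}$.

Outside class (b), supermodularity can still hold for particular sensors and noise levels. The next theorem treats the regime considered in [1].

**Theorem 2.** *In the model of Section II-A, let $m$ be arbitrary. Suppose that $A$ has strictly positive entries and $C'C$ has nonnegative entries. Put $\Gamma_k=\sum_{j=0}^kA'^jC'CA^j$. Then $e_k(P)$ is supermodular whenever*
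$$\sigma^2\ge\frac{3\,\omega\,\|A\|\,\lambda_{\max}(\Gamma_k)}{\min_{i,j}A_{ij}}.\tag{8}$$

*Proof:* See the Appendix.

Example 2 shows that the order $1/\min A_{ij}$ in (8) cannot be improved.

### C. Greedy Algorithm

**Algorithm 1.** Start with $P=\emptyset$. Repeat $p$ times, or until no time remains: add a time $t\notin P$ that minimizes $f(P+t)$.

Nemhauser, Wolsey and Fisher [13] proved the following. If $f$ is nonincreasing and supermodular, $P^g$ is the output of Algorithm 1, and $P^*$ minimizes $f$ subject to $|P|\le p$, then
$$f(\emptyset)-f(P^g)\ge(1-1/e)\big(f(\emptyset)-f(P^*)\big).\tag{9}$$
Applying this to problem (3) gives the next bound.

**Corollary 1.** *Suppose that the sensor is scalar and $A$ satisfies Theorem 1(b), or that the hypotheses of Theorem 2 hold. Then*
$$e_k(P^g)\le(1-1/e)\,e_k(P^*)+(1/e)\,e_k(\emptyset).$$

### D. Supermodularity of Total Mean Square Error

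For $P\subseteq\{0,\dots,N-1\}$ and weights $\theta_k\ge0$, define
$$E(P)=\sum_{k=0}^{N-1}\theta_k\,e_k(P\cap\{0,\dots,k\}).$$

**Corollary 2.** *Suppose that the sensor is scalar and $A$ satisfies Theorem 1(b), or that the hypotheses of Theorem 2 hold with $k=N-1$. Then $E$ is nonincreasing and supermodular, and (9) holds with $f=E$.*

*Proof:* Each term is nonincreasing. For the $k$th term, the left side of (4) vanishes if $s>k$ or $t>k$. Otherwise it is nonnegative, by Theorem 1 or by Theorem 2 and $\Gamma_k\preceq\Gamma_{N-1}$. ∎

## IV. EXAMPLES

**Example 1 (diffusion and instability).** Let $A=\exp(-L)$, where $L$ is the Laplacian of an undirected graph, and take any scalar sensor. Both corollaries apply at every noise level and horizon. If the entries of $c$ have nonzero sum, then $c'\Pi_kc\ge(k+1)(\sum_ic_i)^2/n$. The signal-to-noise ratio is therefore unbounded in $k$, and the noise condition of [1] eventually fails for every fixed $\sigma$.

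For the unstable matrix $A=\operatorname{diag}(2,\mu)$ with $|\mu|<2$, property (a) holds exactly when $0\le\mu\le1/2$.

**Example 2 (a counterexample to [1, Theorem 1]).** Let $\Phi$ map $(x_0,w_0,\dots,w_{k-1})$ to $(Cx_0,\dots,Cx_k)$, and let $\tau$ be the largest squared row norm of $\Phi/\sigma$. The hypotheses of [1] are that $A$ and $C$ are entrywise nonnegative and
$$1\le\omega\le\frac{1+\sqrt{1+4/\tau}}2,\qquad \sigma^2\ge\frac{\omega}{\omega-1}\lambda_{\max}(\Phi'\Phi).\tag{10}$$
Take
$$A=\begin{pmatrix}a&a\\1&a\end{pmatrix},\qquad C=(1\ \ 1),\qquad k=2,\qquad 0\le a\le1.$$
After rescaling to $\omega=1$, formula (7) with $t=1$ gives $g_0=(a+3a^2,\,3a+a^2)'$ and
$$|g_0|\le6a,\qquad K=1+3a\ge1,\qquad |g_1|\ge1,\qquad d_1\le10+\sigma^2/\omega.$$
By (6), supermodularity requires
$$12a\,(10+\sigma^2/\omega)\ge1.\tag{11}$$

Choose $\omega=2$, $\sigma^2=20$ and $0\le a\le10^{-3}$. Then
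$$\operatorname{tr}\Phi'\Phi=3|c|^2+2|A'c|^2+|A'^2c|^2<9,$$
so $\tau<1/2$ and (10) holds. However, (11) fails. The statement in [1] is therefore false even for strictly positive matrices. One gap in its proof is the inversion of the weight matrix $H_{k-1}$, which has size $n(k+1)$ but rank $n$.

As $a\to0$, inequality (11) also shows that $\sigma^2/\omega$ must be at least of order $1/a$. This matches (8).

**Example 3 (two outputs).** Let
$$B=\operatorname{diag}(1,\tfrac12,\tfrac14),\quad v=(1,0,0)',\quad u=(0,1,-3)',\quad T_0=\mathbf 1\mathbf 1'+147uu'.$$
Since $T_0v=\mathbf 1$,
$$v'T_0BT_0B^2T_0v=\tfrac74\cdot\tfrac{21}{16}-\tfrac{147}{64}=0,\qquad v'T_0BT_0BT_0BT_0v=|B^{1/2}T_0B\mathbf 1|^2>0.$$
For small $\eta>0$, put $T=(T_0+\eta I)/\|T_0+\eta I\|$. The products $W_1=TBTB^2T$ and $W_2=TBTBTBT$ then satisfy $|v'W_1v|<v'W_2v$. The matrix $T^{-1}-I$ is positive semidefinite and singular, so it equals $C'C$ for a $2\times3$ matrix $C$.

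Take $A=\delta B$, $\omega=\sigma=1$, $k=2\ell+3$, and
$$P_1=\{\ell,\ell+2,\ell+3\},\qquad P_2=P_1\cup\{\ell+1\}.$$
Adding time $0$ to $P_i$ lowers the error by $\operatorname{tr}[\Sigma_{k0}C'(C\Sigma_{00}C'+I)^{-1}C\Sigma_{0k}]$. By (17) and (18) in the Appendix, this gain divided by $\delta^{2k}$ converges as $\delta\to0$ to
$$\|B^\ell W_iB^\ell(I-T)^{1/2}\|_F^2.$$
As $\ell\to\infty$, this in turn converges to $(v'W_iv)^2\,v'(I-T)v$. The last factor is positive because $v$ is not an eigenvector of $T$. For large $\ell$ and then small $\delta>0$, the gain is thus larger on the larger set. Supermodularity fails although $A$ satisfies (b).

## V. CONCLUSIONS

For scalar sensors and a common isotropic covariance of the initial state and process noise, we found all state matrices that make the fixed-time MSE supermodular for every sensor, noise level and time. For these matrices, greedy sampling has the $1-1/e$ guarantee for the reduction of both the fixed-time and the total error. We also corrected the large-noise theorem for positive systems.

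The necessity result concerns the fixed-time errors and all scalar sensors at once. We have not characterized individual pairs $(A,C)$, nor the matrices for which only the total error is supermodular.

## APPENDIX

### PROOF OF LEMMA 1

Conditioning on $y_r$ lowers the MSE by $|g_r|^2/d_r$. Conditioning on both samples lowers it by
$$\frac{d_t|g_s|^2+d_s|g_t|^2-2Kg_s'g_t}{d_sd_t-K^2}.$$
The left side of (4) therefore equals
$$\frac{2Kg_s'g_t-K^2(|g_s|^2/d_s+|g_t|^2/d_t)}{d_sd_t-K^2}.$$
The denominator is positive, which proves the equivalence.

By Cauchy–Schwarz, (5) gives $2|K||g_s||g_t|\ge K^2|g_t|^2/d_t$. The first inequality in (6) follows by division if $Kg_t\ne0$, and is trivial otherwise. The second is symmetric. ∎

### PROOF OF LEMMA 2

The substitution $x_t\mapsto(-1)^tx_t$ in (2) proves the first claim.

For the second, let $P$ be the support of $q$. Gaussian conditioning gives
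$$e_k(q)=\operatorname{tr}\Pi_k-\operatorname{tr}\big[(H+\operatorname{diag}(1/q_t))^{-1}G\big].$$
Here $H$ and $G$ are symmetric matrices indexed by $P$, and for $s\le t$,
$$H_{st}=c'A^{t-s}\Pi_sc,\qquad G_{st}=(A^{k-s}\Pi_sc)'(A^{k-t}\Pi_tc).$$

If $A$ is skew-symmetric, then $A^2=-\hat A^2$. The matrices $\Pi_t$ are the same for $A$ and $\hat A$, and they commute with both. For odd $t-s$, both entries are quadratic forms of skew-symmetric matrices and vanish. For even $t-s$, both equal $(-1)^{(t-s)/2}$ times the corresponding entries for $\hat A$.

Thus $H$ and $G$ split into an even and an odd block. Conjugation by $\operatorname{diag}((-1)^{\lfloor t/2\rfloor})$ turns each block into the corresponding block for $\hat A$, and the formula follows. ∎

### PROOF OF LEMMA 3

We use the standard fact that the inverse of a Stieltjes matrix is entrywise nonnegative [14].

*Step 1: Reduction.* Assume $c\ne0$, since otherwise $e_k$ is constant. The space spanned by $c,Ac,A^2c,\dots$ is an orthogonal summand on which $A$ has simple eigenvalues. Its complement adds a nonnegative constant to $e_k$, so we restrict to this summand.

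All derivatives of $e_k(q)$ depend continuously on $A$. After an arbitrarily small change of the eigenvalues, we may therefore assume
$$\lambda_1>\dots>\lambda_n>0,\qquad \lambda_1\ne1,\qquad \lambda_1\lambda_2<1\ \text{ if } n\ge2.$$
In particular, $\lambda_i<1$ for $i\ge2$, and $J:=A+A^{-1}\succ2I$.

*Step 2: A basis in which $J$ and $A^{-1}$ are both Stieltjes.* Put $b=A^{-1/2}c$ and $\beta=|b|$. Tridiagonalize $J$ in an orthonormal basis whose first vector is $b/\beta$. Choose the signs of the other basis vectors so that the off-diagonal entries of $J$ are nonpositive.

For $|z|\le2$, the matrix $J-zI$ is Stieltjes. Hence
$$B=\frac1{2\pi}\int_{-2}^2(J-zI)^{-1}\sqrt{4-z^2}\,dz$$
is entrywise nonnegative. The Stieltjes transform of the semicircle law gives
$$\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-z^2}}{\lambda+\lambda^{-1}-z}\,dz=\min(\lambda,\lambda^{-1}).$$
So $A=B$ if $\lambda_1<1$. If $\lambda_1>1$, then
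$$A=B+(\lambda_1-\lambda_1^{-1})\psi\psi',$$
where $\psi$ is a unit eigenvector for $\lambda_1$. In this case $\lambda_i<\lambda_1^{-1}<1$ for $i\ge2$, so $\psi$ belongs to the smallest eigenvalue of $J$, which is simple. Thus $\psi$ is, up to sign, the Perron vector of the nonnegative matrix $J^{-1}$, and $\psi\psi'$ is entrywise nonnegative.

In both cases $A$ is entrywise nonnegative. It follows that $A^{-1}=J-A$ is Stieltjes.

*Step 3: The trajectory.* In the variables $\xi_t=A^{1/2}x_t$, the form (2) becomes
$$\sum_{t<k}\xi_t'J\xi_t+\xi_k'A^{-1}\xi_k-2\sum_{t<k}\xi_{t+1}'\xi_t+\beta^2\sum_{t\le k}q_t\,\xi_{t,1}^2.$$
Its matrix $\tilde M(q)$ is Stieltjes for every $q\ge0$. If $E_t$ is the projection onto the coordinate $\xi_{t,1}$, then
$$\partial_t\tilde M^{-1}=-\beta^2\tilde M^{-1}E_t\tilde M^{-1}.$$
By induction, $(-1)^r$ times any $r$th derivative of $\tilde M^{-1}$ is a sum of products of entrywise nonnegative matrices. Every entry of $\tilde M^{-1}$ is therefore completely monotone.

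*Step 4: The error.* In the new variables the error carries the weight $A^{-1}$, which may have negative entries. We remove them by integrating out the last state. Put
$$R=(I+q_kcc')^{-1},\qquad h=(1+q_k|c|^2)^{-1}.$$
The function $h$ is completely monotone, and $\operatorname{tr}R=n-1+h$. This settles $k=0$.

For $k\ge1$, completing the square in $x_k$ in (2) gives $\Sigma_{kk}=R+RA\Sigma_{k-1,k-1}AR$. Therefore
$$e_k(q)=n-1+h+\operatorname{tr}\big[A^{1/2}R^2A^{1/2}\,(\tilde M^{-1})_{k-1,k-1}\big].\tag{12}$$
Let $a$ be the first column of $A$. Then $A^{1/2}c=\beta a$ and $|c|^2=\beta^2A_{11}$. Since $R^2=I-(1-h^2)cc'/|c|^2$,
$$A^{1/2}R^2A^{1/2}=\Big(A-\frac{aa'}{A_{11}}\Big)+h^2\,\frac{aa'}{A_{11}}.$$
The matrix in parentheses has zero first row and column. Its remaining block is the inverse of a principal submatrix of the Stieltjes matrix $A^{-1}$, so it is entrywise nonnegative. The vector $a$ is nonnegative as well. Thus (12) is a nonnegative combination of products of completely monotone functions. ∎

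### PROOF OF LEMMA 4

Take $\sigma=1$ and use (7) throughout.

*Step 1: $\rho>0$.* Otherwise $A^t\ne0=A^{t+1}$ for some $t\ge1$. With $k=t+1$ we have $g_0=0$, so (6) gives
$$(c'A^tc)\,A\Pi_tc=0\quad\text{for all }c.$$
The nonzero nilpotent matrix $A^t$ is not skew-symmetric, and $A\Pi_t\ne0$. Both factors are therefore nonzero polynomials in $c$, a contradiction.

*Step 2: The subspace of slower growth.* Let $\nu+1$ be the largest size of a Jordan block whose eigenvalue has modulus $\rho$. Define the invariant subspace
$$F=\{x:\ |A^jx|=o(j^\nu\rho^j)\}.$$
Its complexification is spanned by all vectors of a Jordan basis except the last vector of each chain of length $\nu+1$ with eigenvalue of modulus $\rho$. Hence $F$ is proper, and the map induced on $\mathbb R^n/F$ is diagonalizable over $\mathbb C$ with all eigenvalues of modulus $\rho$.

Relative to $F\oplus F^\perp$ we thus have
$$A=\begin{pmatrix}S&B\\0&D\end{pmatrix},$$
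where $O=D/\rho$ is similar to an orthogonal matrix. We record two consequences, which are also used for Lemma 5:

- $O^\ell\to I$ along some sequence $\ell\to\infty$.
- Positive combinations of the matrices $D^jD'^j$, $j\in\mathbb Z$, have uniformly bounded condition numbers.

If $F=\{0\}$ the lemma is proved, so assume $F\ne\{0\}$.

In (7), the quantities $K,d_0,d_t$ do not depend on $k$. Letting $k\to\infty$ in (6) shows that, for $t\ge1$,
$$c'A^tc\ne0\quad\Longrightarrow\quad\big(c\in F\iff\Pi_tc\in F\big).\tag{13}$$
If $S^t$ is not skew-symmetric, then $c'A^tc\ne0$ on a dense subset of $F$. In that case $\Pi_tF\subseteq F$, and the symmetric matrix $\Pi_t$ is block diagonal.

*Step 3: $B=0$.* There are three cases.

*Case 1: $S$ is not skew-symmetric.* Then $\Pi_1=I+AA'$ is block diagonal. Its upper right block is $BD'$, so $B=0$.

*Case 2: $S$ is skew-symmetric and nonzero.* Then $S^2$ and $S^4$ are nonzero symmetric matrices, so $\Pi_2$ and $\Pi_4$ are block diagonal. Put $U=SB+BD$. The upper right blocks of $\Pi_{t+2}=\Pi_1+A^2\Pi_tA'^2$ for $t=0$ and $t=2$ give
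$$0=BD'+UD'^2,\qquad 0=BD'+U(I+DD'+D^2D'^2)D'^2.$$
Subtracting gives $U=0$, and then $B=0$.

*Case 3: $S=0$.* Put
$$V=\begin{pmatrix}BD^{-1}\\I\end{pmatrix},\qquad T_t=\sum_{j=1}^tD^jD'^j.$$
For $t\ge1$ we have $A^t=VD^t\,(0\ \ I)$ and $\Pi_t=I+VT_tV'$. By the two facts recorded above, we can choose $t$ with $\|O^t-I\|\,\|T_t\|<\lambda_{\min}(T_t)$. Then $z'D^tT_tz>0$ for all $z\ne0$.

Suppose that $B'f\ne0$ for some $f$, and set
$$z=(I+T_t)^{-1}D'^{-1}B'f\ne0,\qquad c=\begin{pmatrix}f\\-T_tz\end{pmatrix}.$$
Then $V'c=z$, so the lower block of $\Pi_tc$ vanishes. Thus $\Pi_tc\in F$ and $c\notin F$, while $c'A^tc=-z'D^tT_tz\ne0$. This contradicts (13).

*Step 4.* We now have $A=S\oplus D$. A nonzero $x\in F^\perp$ satisfies $|A^jx|=O(\rho^j)$ and lies outside $F$, so $\nu=0$. Hence $\|S^j\|=o(\rho^j)$, and $S$ has spectral radius less than $\rho$. ∎

### PROOF OF LEMMA 5

Here the state matrix is $D=\rho O$. For $c\ne0$, the covariance of $(c'x_0,\dots,c'x_k)$ is nonsingular, because each entry contains fresh noise. Inequalities (5) and (6) therefore extend by continuity to $\sigma=0$, which we use throughout.

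*Step 1: Limiting covariances.* Put $\Lambda_\ell=\sum_{j=1}^\ell D^{-j}D'^{-j}$, so that $\Pi_{\ell-1}=D^\ell\Lambda_\ell D'^\ell$. Choose $\ell_i\to\infty$, with $\ell_i\ge2$, such that
$$O^{\ell_i}\to I,\qquad \Lambda_{\ell_i}/\|\Lambda_{\ell_i}\|\to X\succ0.$$
After passing to a subsequence, along $s=\ell_i-1$ we have
$$\Pi_s/\|\Pi_s\|\to X,\qquad \Pi_{s-1}/\|\Pi_s\|\to\tilde X,\qquad 1/\|\Pi_s\|\to\epsilon\ge0.$$
The matrix $\tilde X$ is positive definite, since the condition numbers are bounded and $\|\Pi_s\|\le(1+\|D\|^2)\|\Pi_{s-1}\|$. The recursion $\Pi_s=I+D\Pi_{s-1}D'$ gives
$$X=\epsilon I+D\tilde XD'.\tag{14}$$
Put $Y=D\tilde X$, and let $\eta\ge0$ be the limit of the nonincreasing sequence $1/\|\Lambda_\ell\|$.

*Step 2: Conditioning on a distant sample.* Fix $c\ne0$ and take
$$s=\ell_i-1,\qquad t=s-1,\qquad k=s+\ell_j,\qquad P=\{k\}.$$
The vector $\zeta=D^{-\ell_j}x_k$ is $x_s$ plus independent noise of covariance $\Lambda_{\ell_j}$. Put
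$$Z=\Pi_s+\Lambda_{\ell_j},\qquad \tilde c=O'^{\ell_j}c,\qquad h=D\Pi_{s-1}c,\qquad U=I-\frac{Z\tilde c\tilde c'}{\tilde c'Z\tilde c}.$$
Observing $y_k$ is equivalent to observing $\tilde c'\zeta$. The quantities of Lemma 1 are therefore
$$g_s=D^{\ell_j}U\Pi_sc,\qquad g_t=D^{\ell_j}Uh,\qquad K=c'h-\frac{(\tilde c'\Pi_sc)(\tilde c'h)}{\tilde c'Z\tilde c},$$
and $d_t\le c'\Pi_{s-1}c$.

Keep $i$ fixed and let $j\to\infty$. Then $\tilde c\to c$ and $Z/\|\Lambda_{\ell_j}\|\to\bar Z:=X+\eta\Pi_s$. With $\theta=c'Xc/c'\bar Zc>0$, we obtain
$$K\to\theta\,c'h,\qquad U\Pi_sc\to\theta\Big(\Pi_sc-\frac{c'\Pi_sc}{c'Xc}Xc\Big).$$
Divide the first inequality in (6) by $\rho^{\ell_j}$, take the limit and cancel $\theta$. This gives
$$2\Big|\Pi_sc-\frac{c'\Pi_sc}{c'Xc}Xc\Big|\ \ge\ \frac{|c'h|}{c'\Pi_{s-1}c}\,\Big|h-\frac{c'h}{c'\bar Zc}\bar Zc\Big|.$$
Now divide by $\|\Pi_s\|$ and let $i\to\infty$. The left side tends to zero, and $\bar Z/(1+\eta\|\Pi_s\|)\to X$. Hence
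$$(c'Yc)\Big(Yc-\frac{c'Yc}{c'Xc}Xc\Big)=0\quad\text{for all }c\ne0.\tag{15}$$

*Step 3: Conclusion.* Suppose first that $Y$ is not skew-symmetric. By (15), a dense set of vectors are eigenvectors of $X^{-1}Y$, so $Y=\mu X$ with $\mu\ne0$. Equation (14) gives $\mu D'=I-\epsilon X^{-1}$. This matrix is symmetric, and it is positive definite because $X-\epsilon I\succ0$. Thus $D$ is symmetric and definite. All its eigenvalues have modulus $\rho$, so $D=\pm\rho I$.

Suppose now that $Y$ is skew-symmetric. Then $D=Y\tilde X^{-1}$ is similar to the skew-symmetric matrix $\tilde X^{-1/2}Y\tilde X^{-1/2}$, so $D^2=-\rho^2I$. Use (7) with $t=1$ and $k=2$:
$$K=c'Dc,\quad g_0=-\rho^2c,\quad g_1=Dc-\rho^2D'c,\quad d_0=|c|^2,\quad d_1=|c|^2+|D'c|^2.$$
We find $g_0'g_1=(\rho^4-\rho^2)K$ and $|g_0|^2=\rho^4d_0$. Also
$$|g_1|^2=|Dc|^2+2\rho^4|c|^2+\rho^4|D'c|^2\ge\rho^4d_1.$$
Inequality (5) now gives $2(\rho^4-\rho^2)K^2\ge2\rho^4K^2$. Hence $c'Dc=0$ for all $c$, and $D$ is skew-symmetric. ∎

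### PROOF OF LEMMA 6

Put $\pi_t(z)=\sum_{j=0}^tz^{2j}$. On a block of radius $\rho$ we have $\Pi_t=\pi_t(\rho)I$.

*Step 1: All nonzero blocks have the same type.* Take blocks $D_1,D_2$ with radii $\rho_1>\rho_2>0$. Let $c=c_1+c_2$, where each $c_i\ne0$ lies in block $i$. In (7),
$$K=c_1'D_1^tc_1+c_2'D_2^tc_2.$$
Divide (5) by $\rho_1^{2(k-t)}$ and let $k\to\infty$. This gives
$$2K\,\pi_t(\rho_1)\,c_1'D_1^tc_1\ge K^2\rho_1^{2t}|c_1|^2/d_0.$$
If $c_2'D_2^tc_2\ne0$, then $K$ has its sign for small $c_1$. It follows that $c_1'D_1^tc_1$ is nonzero and has that sign too.

If $D_2=\pm\rho_2I$, the choice $t=1$ forces $D_1=\pm\rho_1I$ with the same sign. If $D_2$ is skew-symmetric, the choice $t=2$ forces $D_1^2=-\rho_1^2I$, so $D_1$ is skew-symmetric. Thus $A$ is symmetric semidefinite or skew-symmetric.

*Step 2: The singular values.* Suppose that $A$ has singular values $\lambda>\mu>0$ with $\lambda\mu>1$. By Lemma 2, $e_k^A$ and $e_k^{\hat A}$ agree on sets of even times. It therefore suffices to violate (6) using only even times, for the state matrix $\operatorname{diag}(\lambda,\mu)$ and $c=(1,1)'$.

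Define
$$u_r(z)=z^{-r}\pi_r(z)=z^{-r}+z^{-r+2}+\dots+z^r.$$
Since $|\log\lambda|>|\log\mu|$, we have $u_r(\lambda)>u_r(\mu)$ for $r\ge1$. Choose
$$P=\{4\},\qquad s=0,\qquad t=2,\qquad \sigma^2=\mu^4\big(u_4(\lambda)-u_4(\mu)\big)>0.$$
Then $\operatorname{Var}y_4=(\lambda^4+\mu^4)u_4(\lambda)$. For $r\le4$, the first coordinate of $\operatorname{Cov}(x_4,y_r)$ is $\lambda^4u_r(\lambda)$. For $r<4$,
$$\operatorname{Cov}(y_4,y_r)=\lambda^4u_r(\lambda)+\mu^4u_r(\mu).$$
Consequently, for $r<4$ the first coordinate of $\operatorname{Cov}(x_4,y_r\mid y_4)$ is
$$\gamma_r=\frac{\lambda^4\mu^4}{\lambda^4+\mu^4}\big(u_r(\lambda)-u_r(\mu)\big).\tag{16}$$
In particular, $\gamma_0=0$ and $\gamma_2>0$. Moreover,
$$K=\sum_{z\in\{\lambda,\mu\}}z^2\Big(1-\frac{1+z^2+z^4}{u_4(\lambda)}\Big)>0.$$
As $k\to\infty$, we have $\lambda^{4-k}g_r\to(\gamma_r,0)'$, while $K$ and $d_2$ stay fixed. The inequality $2|g_0|\ge K|g_2|/d_2$ therefore fails for large $k$. ∎

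### PROOF OF THEOREM 2

Normalize $\omega=1$. Put $Q=C'C$ and $\epsilon=\lambda_{\max}(\Gamma_k)/\sigma^2$, and let $0\le q_t\le\sigma^{-2}$ for all $t$. Define, backwards in time,
$$\Xi_k=q_kQ,\qquad R_t=(I+\Xi_t)^{-1},\qquad \Xi_{t-1}=q_{t-1}Q+A'(I-R_t)A.\tag{17}$$
Completing squares from $x_k$ down to $x_0$ writes (2) as
$$x_0'R_0^{-1}x_0+\sum_{t=1}^k(x_t-R_tAx_{t-1})'R_t^{-1}(x_t-R_tAx_{t-1}).$$
This describes a Markov chain with transition matrices $R_tA$ and innovation covariances $R_t$. Hence
$$\Sigma_{ts}=\sum_{j=0}^{\min(s,t)}(R_tA\cdots R_{j+1}A)\,R_j\,(A'R_{j+1}\cdots A'R_s),\tag{18}$$
where empty products equal $I$. Formulas (17) and (18) hold for arbitrary $A$ and $C$.

Since $I-R_t\preceq\Xi_t$, induction gives $\Xi_t\preceq\sigma^{-2}\Gamma_{k-t}\preceq\epsilon I$. Thus $R_t$ and $R_t^{1/2}$ are contractions within $\epsilon$ of $I$, and $R_t^2$ is a contraction within $2\epsilon$ of $I$. If $U,V$ are contractions with $\|U-I\|\le2\epsilon$ and $\|V-I\|\le\epsilon$, then (8) gives
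$$\|UAV-A\|\le3\epsilon\|A\|\le\min_{i,j}A_{ij}.$$
So $UAV$ is entrywise nonnegative, and so is $UA'V$.

For $s<t\le k$, differentiating $M(q)^{-1}$ twice gives
$$\partial_s\partial_te_k=2\operatorname{tr}\big(Q\,\Sigma_{st}\,Q\,\Sigma_{tk}\Sigma_{ks}\big).$$
By (18), both $\Sigma_{st}$ and $\Sigma_{tk}\Sigma_{ks}$ are sums of products $U_0A_1U_1\cdots A_rU_r$ with $r\ge1$. Each $A_i$ is $A$ or $A'$, each $U_i$ is some $R_j$ or $R_k^2$, and the last factor is some $R_j$.

Split every interior $U_i$ into two square roots. Each term then becomes a product of matrices $UAV$ and $UA'V$ of the kind just considered. Since $Q$ is also entrywise nonnegative, $\partial_s\partial_te_k\ge0$. Integrating in $q_s$ and $q_t$ gives (4). ∎
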